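# Streaming Heavy-Tailed Statistical Estimation at the Cramér–Rao Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass minimization of a smooth, $\mu$-strongly convex risk with linear memory, when the gradient noise has covariance $\Sigma$ and possibly no higher moments. The high-probability bound of Das et al. for Clipped-SGD, like its later refinements, is governed by the worst-case matrix $\Sigma/\mu^2$. Up to an explicit remainder, we replace this matrix by the Cramér–Rao covariance $\Lambda=J\Sigma J^\top$. Here $J$ is the derivative of the minimizer with respect to a linear tilt of the risk. It exists for almost every tilt, under arbitrary convex constraints.

For each fixed problem of this kind with mean-square continuous noise and $\Lambda\ne0$, the error after $T$ samples is at most
$$(1+\varepsilon)\,\frac{\sqrt{\operatorname{Tr}\Lambda}+\sqrt{2\|\Lambda\|\ln(1/\delta)}}{\sqrt T}$$
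with probability $1-\delta$, even for $\delta$ exponentially small in $T$. This is the Gaussian deviation bound, constants included, and we complement it with a local minimax lower bound. The algorithm never forms $J$. It solves problems with amplified tilts, shrinks their solutions back, and clips the results at a self-tuned level.

## 1 Introduction

Many estimation problems ask for the minimizer $x^*$ of a population risk $F(x)=\mathbb E f(x;\xi)$ over a convex set. We consider two difficulties at once. The data are heavy tailed, so the stochastic gradients have only a finite covariance. The data also arrive as a stream, and the learner can keep only a few vectors.

The standard method in this setting is Clipped-SGD. Suppose $F$ is $L$-smooth and $\mu$-strongly convex and the noise covariance is at most $\Sigma$. The main theorem of Das, Nagaraj, Pal, Suggala and Varshney [1] bounds the error, with probability $1-\delta$ and up to an initialization term, by a constant times
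$$\frac1\mu\sqrt{\frac{\operatorname{Tr}\Sigma+\sqrt{\operatorname{Tr}\Sigma\,\|\Sigma\|}\,\ln(\ln(T)/\delta)}{T}}.\tag{1}$$
Subsequent work has sharpened the dependence on $\delta$. This paper improves the matrix $\Sigma/\mu^2$ itself.

### 1.1 Sub-Gaussian Guarantees at the Right Covariance

Let $S(z)$ be the minimizer of $F-\langle z,\cdot\rangle$ and let $J=\nabla S(0)$. Without constraints, $J$ is the inverse Hessian. An efficient estimator has asymptotic law $\mathcal N(x^*,\Lambda/T)$ with $\Lambda=J\Sigma J^\top$. The natural target at confidence $1-\delta$ is therefore $\mathsf G_\delta(\Lambda)/\sqrt T$, where
$$\mathsf G_\delta(\Lambda)=\sqrt{\operatorname{Tr}\Lambda}+\sqrt{2\|\Lambda\|\ln(1/\delta)}.$$

We always have $\operatorname{Tr}\Lambda\le\operatorname{Tr}\Sigma/\mu^2$ and $\|\Lambda\|\le\|\Sigma\|/\mu^2$, and the gap is unbounded. Take $\Sigma=I$, Hessian $\operatorname{diag}(\mu,L,\dots,L)$ and $d=(L/\mu)^2$. Then $\operatorname{Tr}\Sigma/\mu^2=d/\mu^2$, whereas $\operatorname{Tr}\Lambda\le2/\mu^2$.

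To reach the target, a noise vector $n$ should be clipped according to $\|Jn\|$. The obstacle is that $J$ is an unknown $d\times d$ matrix that does not fit in memory.

### 1.2 Related Work

**Table 1.** Leading noise term of $\sqrt T\,\|\hat x-x^*\|$, with $\ell_0=\ln(1/\delta)$. Constants are omitted except for Corollary 2. The works [3, 4] treat Lipschitz composite objectives. Our $O(d)$ entries omit $O(\ln\ln(T/\delta))$ scalars.

| Result | Leading term | Memory |
|---|---|---|
| Tsai et al. [2] | $\mu^{-1}(\ell_0\operatorname{Tr}\Sigma)^{1/2}$ | $O(d)$ |
| Das et al. [1] | $\mu^{-1}(\operatorname{Tr}\Sigma+(\ell_0+\ln\ln T)\sqrt{\operatorname{Tr}\Sigma\lVert\Sigma\rVert})^{1/2}$ | $O(d)$ |
| Liu [3] | the same without $\ln\ln T$ | $O(d)$ |
| Zhang et al. [4] | $\mu^{-1}\mathsf G_\delta(\Sigma)$ | unrestricted |
| **Corollary 1** | $(\operatorname{Tr}\Lambda+\ell_0\sqrt{\operatorname{Tr}\Lambda\lVert\Lambda\rVert})^{1/2}$ | $O(d)$ |
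| **Corollary 2** (fixed noise law) | $(1+O(\varepsilon))\,\mathsf G_\delta(\Lambda)$ | $O(d)$ |
| **Theorem 2** | $\mathsf G_\delta(\Lambda)$ | $O(d\ell_0)$ |

**Clipped SGD.** The rate of [4] is minimax optimal, so bounds in terms of $\Sigma/\mu^2$ have no further room in order. None of [1–4] adapts to the curvature or to the constraints.

**Efficient stochastic approximation.** The covariance $\Lambda$ is attained asymptotically by averaging [5], and under constraints when there is a smooth active manifold [6, 7]. Finite-sample bounds with leading term $\operatorname{Tr}\Lambda/T$ appear in [8, 9]. These are mean-square bounds for unconstrained problems with a regular Hessian. Suvorikova et al. [10] give a clipping threshold that preserves the efficient covariance when the noise has more than two moments and $\ell_0$ is at most polylogarithmic in $T$.

**Heavy-tailed estimation.** Sub-Gaussian mean estimators are given in [11, 12], the clipped mean is analyzed in [13], and constant one on the trace term is obtained in [14].

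**Borrowed ideas.** Our correction step is a form of Le Cam's one-step estimator. Differentiating at a scale above the noise goes back to Venter [15] and also underlies the numerical delta method [16]. We also use robust aggregation of blockwise estimates [17, 18], repeated clipping around a moving center [19], and the normal map [20]. As in [4], early rounds receive smaller failure probabilities.

### 1.3 Contributions

**A finite-sample bound in terms of $\Lambda$.** Theorem 1 covers both noise models of [1] and any closed convex constraint set. The algorithm is given neither $J$, nor the noise level at $x^*$, nor the initial distance.

**Gaussian constants in linear memory.** For a fixed problem, the bound becomes $(1+O(\varepsilon))\mathsf G_\delta(\Lambda)/\sqrt T$ for $\ell_0$ up to a constant multiple of $T$ (Corollary 2). Theorem 3 gives the corresponding lower bound.

**Applications.** In heavy-tailed linear regression we obtain a prediction error whose leading terms do not involve the condition number.

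## 2 Notation and Organization

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\operatorname{clip}_\Gamma(y)=y\min\{1,\Gamma/\|y\|\}$. Fix $\varepsilon\in(0,1/10]$ and $\delta\in(0,1/2]$, and put
$$\ell_0=\ln(1/\delta),\qquad \ell=\lceil\ln(8/(\varepsilon\delta))\rceil .$$
Then $\ell_0\le\ell\le\ell_0/\varepsilon$. The constants $C,C_1$ and those hidden in $\lesssim,\asymp$ depend only on $\varepsilon$.

Sections 4–6 state the results and Section 7 outlines the argument. Full proofs are in the appendices.

## 3 Background and Problem Formulation

Let $\mathcal C\subseteq\mathbb R^d$ be closed and convex, with projection $\Pi$, and let $x^*=\arg\min_{\mathcal C}F$. Each fresh sample $\xi\sim P$ yields one unbiased gradient $g(x;\xi)$ at a chosen point $x\in\mathcal C$. Write $n(x;\xi)=g(x;\xi)-\nabla F(x)$ and $\Sigma(x)=\operatorname{Cov}n(x;\xi)$.

**Assumption 1.** $F:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

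**Assumption 2.** For some $\sigma>0$ and $a\ge0$, $\operatorname{Tr}\Sigma(x)\le\sigma^2+a\|x-x^*\|^2$ on $\mathcal C$.

The bounded model $\Sigma(x)\preceq\Sigma$ of [1] is the case $a=0$, $\sigma^2=\operatorname{Tr}\Sigma$. Their quadratic growth model also implies Assumption 2. For an initial point $x_1\in\mathcal C$, set
$$\gamma=4\kappa+8a/\mu^2,\qquad D=\|x_1-x^*\|+\|\nabla F(x^*)\|/L .$$

**The solution map.** The map $S(z)=\arg\min_{x\in\mathcal C}\{F(x)-\langle z,x\rangle\}$ is $(1/\mu)$-Lipschitz. For any matrix $J$ with $\|J\|\le1/\mu$, and for $r>0$ and $s\ge1$, define
$$R(z)=S(z)-x^*-Jz,\qquad |z|=\|Jz\|+\frac{\|z\|}{L},\qquad \omega_J(r,s)=\sup_z\frac{\|R(z)\|}{r+|z|+|z|^2/(sr)}.$$
The modulus $\omega_J$ measures how far $S$ is from linear between the scales $r$ and $sr$. Clearly
$$\|R(z)\|\le\eta|z|+K|z|^2\ \text{ for all }z\quad\Longrightarrow\quad\omega_J(r,s)\le\eta+Ksr.\tag{2}$$

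Suppose $S$ is differentiable at $0$ and $J=\nabla S(0)$. Since $\|R(z)\|\le2\kappa|z|$, every $\eta>0$ admits a $K$ as in (2). Hence **$\omega_J(r,s)\to0$ as $sr\to0$**.

Differentiability is generic. The tilted risk $F-\langle v,\cdot\rangle$ has solution map $S(v+\cdot)$, which is differentiable at $0$ for almost every $v$ by Rademacher's theorem.

If $\mathcal C=\mathbb R^d$ and $F$ has Hessian $H$ at $x^*$, take $J=H^{-1}$. Then $\|R(z)\|\le\|\nabla F(x^*+Jz)-z\|/\mu=o(\|z\|)$. An $M$-Lipschitz Hessian gives $\omega_J(r,s)\le Msr/(2\mu)$, and a quadratic gives $\omega_J=0$.

## 4 Results

Let $\bar g_b(x)$ be the average of $b$ fresh gradients at $x$. Let $\mathrm{SGD}(y_1,z,m)$ return $y_{m+1}$, where
$$y_{t+1}=\Pi\big(y_t-\eta_t(g(y_t;\xi_t)-z)\big),\qquad\eta_t=\frac{2}{\mu(t+\gamma)}.$$
An *approximate median* of a list is a value with at least a quarter of the entries weakly on each side of it.

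The method has an amplification factor $s$, a number of blocks $k$, and a clipping budget $q$. The last two are integers, and we always require
$$s\ge1,\qquad q\ge100\ell/\varepsilon^2,\qquad k\ge100q/\varepsilon^2,\qquad T\ge2\gamma k/\varepsilon.\tag{3}$$

> **Algorithm 1 (Amplify, Shrink and Clip).** Set $B=\lfloor T/((1+7\varepsilon)k)\rfloor$.
>
> 1. Define $\mathrm{Pilot}(b)$: compute $x=\mathrm{SGD}(x_1,0,\lfloor\varepsilon b\rfloor)$ and return $x-\bar g_b(x)/L$.
> 2. Compute $p=\mathrm{Refine}(\mathrm{Pilot},x_1,\lfloor\varepsilon B\rfloor)$ and $x_0=\Pi(p)$.
> 3. Define $\mathrm{Probe}(b)$: compute $\hat z=\bar g_b(x_0)+L(p-x_0)$ and $y=\mathrm{SGD}(x_0,-s\hat z,\lfloor\varepsilon b\rfloor)$, and return $(sx_0+y)/(s+1)$.
> 4. Output $\hat x=\mathrm{Refine}(\mathrm{Probe},x_0,B)$.

> **Algorithm 2 ($\mathrm{Refine}(\mathcal Y,c,B)$).** For $i=\lfloor\log_{1/\varepsilon}B\rfloor,\dots,1,0$, set $b=\lfloor\varepsilon^iB\rfloor$ and do the following. Then return $c$.
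>
> 1. Draw $16(i+1)\ell$ groups, each of $\lceil3k/q\rceil$ outputs $Y$ of $\mathcal Y(b)$. Let $\Gamma$ be an approximate median of the group maxima of $\|Y-c\|$.
> 2. Draw $(i+1)k$ further outputs, and add the average of their values $\operatorname{clip}_\Gamma(Y-c)$ to $c$.

### 4.1 Smooth Strongly Convex Objectives

Define the crude accuracy
$$r=\frac{\gamma kD}{T}+\frac\sigma\mu\sqrt{\frac kT}.$$

**Theorem 1 (Main theorem).** There is a constant $C=C(\varepsilon)$ such that the following holds under Assumptions 1–2 and (3). Let $J$ be any matrix with $\|J\|\le1/\mu$ and $\omega:=\omega_J(r,s)\le1/C$. Let $\Lambda\succeq J\Sigma(x)J^\top$ for all $x$ in $\mathcal U=\{x\in\mathcal C:\|x-x^*\|\le Cr\}$. With $W=\langle v,Jn(x;\xi)\rangle$, put
$$\psi=\sup_{x\in\mathcal U,\ \|v\|=1}\mathbb E\Big[W^2\,\mathbf 1\Big\{W^2>\frac{\|\Lambda\|T}{2k}\Big\}\Big],\qquad\chi=\psi+\|\Lambda\|\sqrt{q/k}\ \le\ 2\|\Lambda\|.$$
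Algorithm 1 reads at most $T$ samples, each once, and stores $O(1)$ vectors and $O(\ln(\ell\ln T))$ scalars. With probability at least $1-\delta$,
$$\|\hat x-x^*\|\le(1+9\varepsilon)\frac{\mathsf G_\delta(\Lambda)}{\sqrt T}+C\sqrt{\frac{q\chi+\ell^2\operatorname{Tr}\Lambda/q}{T}}+C\,\mathrm{Rem},\tag{4}$$
where
$$\mathrm{Rem}=r\Big(\frac1s+\sqrt{\frac{\gamma k}{T}}+\omega\Big).$$

Using only $\chi\le2\|\Lambda\|$ gives the direct counterpart of (1).

**Corollary 1 (All noise laws).** In Theorem 1, take $\varepsilon=1/10$ and $k\asymp q\asymp\ell\sqrt{\operatorname{Tr}\Lambda/\|\Lambda\|}$. With probability at least $1-\delta$,
$$\|\hat x-x^*\|\lesssim\sqrt{\frac{\operatorname{Tr}\Lambda+\sqrt{\operatorname{Tr}\Lambda\,\|\Lambda\|}\,\ln(1/\delta)}{T}}+\mathrm{Rem}.$$

Suppose $J=\nabla S(0)$ and $s=(T/k)^{1/4}$. By (2), $\mathrm{Rem}=o(\sqrt{\ell_0/T})$ as $\ell_0/T\to0$, uniformly over the noise laws that satisfy Assumption 2. For unconstrained problems with a Lipschitz Hessian, $\mathrm{Rem}=O((k/T)^{3/4})$.

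**Remark (Tuning).** Corollary 1 uses the effective rank of $\Lambda$, up to a constant factor. The choice $q\asymp\ell^2$ needs no such information and gives the leading term $\sqrt{(\operatorname{Tr}\Lambda+\ell_0^2\|\Lambda\|)/T}$. In the bounded model, $q\asymp\ell\sqrt{\operatorname{Tr}\Sigma/\|\Sigma\|}$ uses only quantities known to the algorithm of [1], and makes the first two terms of (4) at most a constant times (1).

For a fixed noise law the tail variance $\psi$ vanishes in the limit, and the middle term of (4) can be made negligible.

**Corollary 2 (Gaussian deviations).** Under Assumptions 1–2, suppose that $J=\nabla S(0)$ exists, that $x\mapsto g(x;\cdot)$ is continuous at $x^*$ in $L^2(P)$, and that $\Lambda_*=J\Sigma(x^*)J^\top\ne0$. Take $q=Ad\ell$, $k=A^5d^3\ell$ and $s=(T/k)^{1/4}$, for a large enough integer $A=A(\varepsilon)$. There is $c_*>0$, depending on the problem, $x_1$ and $\varepsilon$, such that whenever $\ln(1/\delta)\le c_*T$,
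$$\|\hat x-x^*\|\le(1+11\varepsilon)\,\frac{\sqrt{\operatorname{Tr}\Lambda_*}+\sqrt{2\|\Lambda_*\|\ln(1/\delta)}}{\sqrt T}$$
with probability at least $1-\delta$.

**Comparison to Prior Works.** The new bound can be combined with the old one for every $T$, whether or not $\omega$ is small. Suppose another estimator $x'$ lies within a known distance $\varrho$ of $x^*$. The projection of $\hat x$ onto the ball of radius $\varrho$ around $x'$ has error at most $\min\{\|\hat x-x^*\|,2\varrho\}$. Computing $x'$ by Clipped-SGD on $\varepsilon T$ further samples therefore retains both (4) and, up to a constant, the guarantee of [1], with failure probability $2\delta$.

### 4.2 Uniform Sub-Gaussian Rates and Optimality

With more memory, the sub-Gaussian rate holds uniformly over noise laws.

**Theorem 2.** Take $\varepsilon=1/10$, and let $q$ and $k$ be suitable constant multiples of $\ell$. Under the hypotheses of Theorem 1, there is a one-pass algorithm that stores $O(\ell_0)$ vectors, processes them in polynomial time, and with probability at least $1-\delta$ achieves
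$$\|\hat x-x^*\|\lesssim\mathsf G_\delta(\Lambda)/\sqrt T+\mathrm{Rem}.$$

The lower bound is a quantile version of the classical Hájek–Le Cam argument (compare [6]). Let $\Phi$ be the standard normal distribution function.

**Theorem 3 (Local lower bound).** Fix $F$, $\mathcal C$, $J$, $\Sigma\succeq0$, $h\ge1$ and $\delta\le1/4$. Consider the risks $F-\langle v,\cdot\rangle$ with oracle $\nabla F(x)-\xi$, where $\xi\sim\mathcal N(v,\Sigma)$. Put $\Lambda=J\Sigma J^\top$, $t=h\,\mathsf G_\delta(\Sigma)/\sqrt T$ and
$$Q=\max\big\{\sqrt{\operatorname{Tr}\Lambda}-2\sqrt{\|\Lambda\|},\ \sqrt{\|\Lambda\|}\,\Phi^{-1}(1-\delta)\big\}.$$
For every estimator using $T$ samples, there is a $v$ with $\|v\|\le t$ such that, with probability at least $\delta$,
$$\|\hat x-S(v)\|\ge\frac{h}{\sqrt{1+h^2}}\frac{Q}{\sqrt T}-\sup_{\|z\|\le t}\|R(z)\|.$$

The last term is $o(t)$ when $J=\nabla S(0)$. Moreover $Q\asymp\mathsf G_\delta(\Lambda)$, and their ratio tends to $1$ when $\ell_0\|\Lambda\|/\operatorname{Tr}\Lambda$ tends to $0$ or to $\infty$. For fixed $h$, Corollary 2 holds uniformly over these tilts (Appendix C). It is therefore optimal in order, and its constant is optimal in both of these regimes.

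## 5 Applications to Streaming Heavy-Tailed Estimation

### 5.1 Constrained Mean Estimation

For $f(x;\xi)=\frac12\|x-\xi\|^2$ and $m=\mathbb E\xi$, we have $S(z)=\Pi(m+z)$. If $\mathcal C$ is a polyhedron, this map is affine near $0$ for almost every $m$. In that case $J$ projects onto the directions of the smallest face containing $x^*$. If the face has dimension $d_0$ and $\Sigma=I$, the trace term $\sqrt{d/T}$ in (1) becomes $\sqrt{d_0/T}$.

### 5.2 Linear Regression

Let $\mathcal C=\mathbb R^d$ and $y=\langle x,\theta^*\rangle+\epsilon$, with $\mathbb E[\epsilon\mid x]=0$ and $\mathbb E[\epsilon^2\mid x]\le\sigma_y^2$. Let $H=\mathbb Exx^\top$ have extreme eigenvalues $\mu>0$ and $L$. As in [1], assume $\mathbb E\langle x,v\rangle^4\le C_4(v^\top Hv)^2$ for all $v$. For the squared loss, Assumption 2 holds with $\sigma^2=\sigma_y^2\operatorname{Tr}H$ and $a=C_4L\operatorname{Tr}H$.

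**Corollary 3.** Take $s=\sqrt T$ and $k\asymp q$, subject to (3).

(a) If $q\asymp\ell\sqrt{\mu\operatorname{Tr}H^{-1}}$, then with probability at least $1-\delta$,
$$\|\hat\theta-\theta^*\|\lesssim\sigma_y\sqrt{\frac{\operatorname{Tr}H^{-1}+\ell_0\sqrt{\operatorname{Tr}(H^{-1})/\mu}}{T}}+r\sqrt{\frac{\gamma k}{T}}.$$

(b) If $q\asymp\ell\sqrt d$, a variant that stores $O(1)$ vectors and reads $O(C_4k\ln^2T\,\ln(T/\delta))$ further covariates satisfies, with probability at least $1-2\delta$,
$$\|H^{1/2}(\hat\theta-\theta^*)\|\le(1+9\varepsilon)\sigma_y\sqrt{\frac dT}+C\sigma_y\sqrt{\frac{\ell_0\sqrt d}{T}}+Cr\sqrt{\frac{L\gamma k}{T}}.$$

The last term of each bound is $O(k/T)$. Corollary 2 of [1] has $\operatorname{Tr}H/\mu^2$ in place of $\operatorname{Tr}H^{-1}$, which can be larger by a factor of order $\kappa^2$.

### 5.3 Logistic Regression

Consider unconstrained ridge-regularized logistic regression with $\mathbb E\|x\|^2<\infty$. By dominated convergence, the risk is twice continuously differentiable and the gradient oracle is $L^2$-continuous. Corollary 2 thus applies whenever $\Sigma(x^*)\neq0$, with no further moments of the covariates.

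## 6 Concentration via Self-Tuned Iterative Clipping

Both stages of Algorithm 1 rest on one concentration result.

**Definition.** A *sampler for $\theta$ with covariance $\Lambda$, defect $\beta$ and length $B$* is a procedure $\mathcal Y$ with the following property. For each integer $1\le b\le B$, a call $\mathcal Y(b)$ uses at most $(1+\varepsilon)b$ fresh samples and returns an independent copy of a vector $Y=X+V$ such that, with $u=B/b$:

- **(S1)** $\mathbb EX=\theta$ and $\operatorname{Cov}X\preceq\Lambda/b$.
- **(S2)** $\mathbb E\|V\|\le u\beta$.
- **(S3)** $\mathbb E[|\langle v,X-\theta\rangle|\mathbf 1_E]\le u\beta$ for all unit vectors $v$ and all events $E$ with $\mathbb P(E)\le q/k$.

Only $Y$ is observed.

**Theorem 4.** Let $q,k$ satisfy their lower bounds in (3), and let $\mathcal Y$ be such a sampler. Then $\hat\theta=\mathrm{Refine}(\mathcal Y,c,B)$ uses at most $(1+5\varepsilon)kB$ samples, and
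$$\|\hat\theta-\theta\|\le(1+3\varepsilon)\frac{\mathsf G_\delta(\Lambda)}{\sqrt{kB}}+\frac{90\ell}{\varepsilon}\sqrt{\frac{\operatorname{Tr}\Lambda}{qkB}}+5\beta+\frac{\|c-\theta\|}{B^2}$$
except with probability $(1-\varepsilon/2)\delta$. If $\Lambda=0$, the failure probability is at most $\varepsilon\delta/2$.

The same holds if, in the group maxima and the clipping weights, each distance $\|Y-c\|$ is replaced by a surrogate $Z\in[\|Y-c\|,2\|Y-c\|]$ computed from $Y-c$ and fresh randomness.

## 7 Proof Sketch

The pilot yields a point $x_0$ that exactly solves a slightly tilted problem: $x_0=S(z_0)$. The tilt $z_0$ is unknown, but $\hat z=z_0+\bar n$ is an unbiased estimate of it, where $\bar n$ is an average of noise vectors. To first order,
$$x_0\approx x^*+Jz_0,\qquad S(-s\hat z)\approx x^*-sJz_0-sJ\bar n .$$

Averaging these two points with weights $s$ and $1$ cancels $Jz_0$ and leaves $x^*-\frac{s}{s+1}J\bar n$. SGD computes the second point only to worst-case accuracy, but the averaging divides that error by $s+1$.

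Each probe is thus an observation of $x^*$ with covariance at most $\Lambda/b$, plus a perturbation with a small first moment. Clipping the probes in Euclidean norm amounts to clipping the noise according to $\|J\,\cdot\|$, and Theorem 4 applies.

## 8 Conclusion and Limitations

Linear memory and finite variance suffice for high-probability bounds at the Cramér–Rao covariance. Several limitations remain.

- The estimator is not plain Clipped-SGD, and it needs $T$, $\delta$ and bounds on $\mu,L,a$.
- The improvement takes effect once the remainder is small. If $S$ is merely differentiable, this can require a very large $T$.
- The constant $c_*$ in Corollary 2 depends on the noise law. Uniformly over laws, our linear-memory bound keeps the factor $\sqrt{\operatorname{Tr}\Lambda\,\|\Lambda\|}$.
- We have not optimized the dependence on $\varepsilon$.

## A Preliminaries

We use three published results.

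**Fact 1 ([21]).** Let $U_1,\dots,U_k$ be i.i.d. with $\|U_j\|\le\Gamma$ and $\|\operatorname{Cov}U_j\|\le\nu$. Let $N=\|\sum_j(U_j-\mathbb EU_j)\|$. With probability at least $1-e^{-t}$,
$$N\le\mathbb EN+\sqrt{2t(k\nu+4\Gamma\,\mathbb EN)}+\tfrac23\Gamma t\le(1+\varepsilon)\mathbb EN+\sqrt{2tk\nu}+\big(\tfrac2\varepsilon+\tfrac23\big)\Gamma t .$$

**Fact 2 ([22]).** An approximate median of $m$ numbers can be computed deterministically in one pass with $O(\ln m)$ scalars.

**Fact 3 ([12, Proposition 1.6 and Appendix A.2]).** There are an absolute constant $c_0>0$ and a polynomial-time algorithm with the following property. The input is $k\ge\ln(2/\delta)/c_0$ i.i.d. vectors with unknown covariance $M$, of which at most $c_0k$ have been replaced arbitrarily. With probability at least $1-\delta/2$, the output is within $O(\sqrt{\operatorname{Tr}M/k}+\sqrt{\|M\|})$ of the mean.

We also use the standard fact that $x\mapsto x-\eta\nabla F(x)$ is $(1-\eta\mu)$-Lipschitz for $0\le\eta\le1/L$.

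**Lemma 1 (Tilted SGD).** For fixed $y_1\in\mathcal C$, $z$ and $m\ge0$, the point $y=\mathrm{SGD}(y_1,z,m)$ satisfies
$$\big(\mathbb E\|y-S(z)\|^2\big)^{1/2}\le\frac{\gamma\|y_1-S(z)\|}{m+\gamma}+\sqrt{\frac{\gamma}{m+\gamma}}\,\|S(z)-x^*\|+\frac{2\sigma}{\mu\sqrt{m+\gamma}}.$$

*Proof.* Let $e_t=\mathbb E\|y_t-S(z)\|^2$ and $\nu=\sigma^2+2a\|S(z)-x^*\|^2$. The point $S(z)$ is fixed by the noiseless update. Since $\eta_t\le1/(2L)$ and $4a\eta_t\le\mu$,
$$e_{t+1}\le\big((1-\eta_t\mu)^2+2a\eta_t^2\big)e_t+\eta_t^2\nu\le(1-\eta_t\mu)e_t+\eta_t^2\nu .$$
Multiply by $(t+\gamma)(t+\gamma-1)$ and telescope:
$$(m+\gamma)(m+\gamma-1)e_{m+1}\le\gamma(\gamma-1)e_1+4m\nu/\mu^2 .$$
Hence $e_{m+1}\le\gamma^2e_1/(m+\gamma)^2+4\nu/(\mu^2(m+\gamma))$. Take square roots and use $8a/\mu^2\le\gamma$. ∎

## B Analysis for Smooth Strongly Convex Functions

Condition (3) and $\gamma\ge4$ give
$$B\ge\gamma/\varepsilon,\qquad T\le(1+8\varepsilon)kB\le2kB,\qquad\lfloor\varepsilon B\rfloor\ge\varepsilon B/2,\qquad\lfloor\varepsilon b\rfloor+\gamma\ge\varepsilon(b+\gamma).\tag{5}$$
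Put $z_0=\nabla F(x_0)+L(p-x_0)$. The proof rests on two lemmas, both stated under the hypotheses of Theorem 1 with $C$ large enough.

**Lemma 2 (Pilot control).** We have $x_0=S(z_0)$. With probability at least $1-\varepsilon\delta/2$, $\|x_0-x^*\|\le C_1r$ and $|z_0|\le6C_1r$, where $C_1$ does not depend on $C$.

**Lemma 3 (Probe control).** Condition on a pilot for which the conclusion of Lemma 2 holds. Then Probe is a sampler for $x^*$ with covariance $\Lambda$, length $B$ and defect $\beta\lesssim\mathrm{Rem}+\sqrt{q\chi/T}$. Moreover $\mathbb E\|V\|\lesssim u\,\mathrm{Rem}$.

### B.1 Proof of Theorem 1

By Theorem 4, the two stages use at most $(1+5\varepsilon)(1+\varepsilon)kB\le T$ samples. All averages and maxima are computed on the fly. Each approximate median is taken over $O(\ell\ln T)$ numbers, so Fact 2 gives the memory bound.

On the event of Lemma 2, apply Theorem 4 to Probe using Lemma 3. The failure probabilities sum to $\delta$. By (5), the first term is at most
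$$(1+3\varepsilon)\sqrt{1+8\varepsilon}\;\mathsf G_\delta(\Lambda)/\sqrt T\le(1+9\varepsilon)\,\mathsf G_\delta(\Lambda)/\sqrt T .$$
The second and third terms are bounded by the last two terms of (4). The fourth is at most $C_1r/B^2\lesssim\mathrm{Rem}$. ∎

### B.2 Proof of Lemma 2

Let $p^*=x^*-\nabla F(x^*)/L$. Then $\Pi(p^*)=x^*$ and $\|x_1-p^*\|\le D$.

Consider a call $Y=\mathrm{Pilot}(b)$, and let $\Delta=(\mathbb E\|x-x^*\|^2)^{1/2}$ for its SGD point $x$. Lemma 1 and (5) give
$$\Delta\lesssim\frac{\gamma D}{b+\gamma}+\frac{\sigma}{\mu\sqrt{b+\gamma}}.$$
The map $x\mapsto x-\nabla F(x)/L$ is nonexpansive and $\sqrt a/L\le\sqrt\gamma$. Therefore
$$\mathbb E\|Y-p^*\|\le\Delta+\frac{\sigma+\sqrt a\,\Delta}{L\sqrt b}\le2\Delta\sqrt{\frac{b+\gamma}{b}}+\frac{\sigma}{\mu\sqrt b}\lesssim\frac{\gamma D}{b}+\frac{\sigma}{\mu\sqrt b}.$$
Taking $X\equiv p^*$ shows that Pilot is a sampler for $p^*$ with covariance $0$, length $\lfloor\varepsilon B\rfloor\asymp T/k$ and defect $\lesssim r$. By Theorem 4, $\|p-p^*\|\le\rho:=C_1r$ with probability at least $1-\varepsilon\delta/2$. On this event $\|x_0-x^*\|\le\rho$.

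For $p'\in\mathbb R^d$, define $z(p')=\nabla F(\Pi p')+L(p'-\Pi p')$. The vector $p'-\Pi p'$ is normal to $\mathcal C$ at $\Pi p'$, so $S(z(p'))=\Pi p'$. In particular $S(z_0)=x_0$. Also $z(p^*)=0$, and the map $z(p')=Lp'-(L\,\mathrm{id}-\nabla F)(\Pi p')$ is $2L$-Lipschitz.

Let $p'$ move along the segment from $p^*$ to $p$, and write $\phi=|z(p')|$. From $Jz(p')=\Pi p'-x^*-R(z(p'))$ we get
$$\phi\le3\rho+\omega\big(r+\phi+\phi^2/r\big).$$
The value $\phi=6\rho$ would force $3C_1\le\omega(1+6C_1+36C_1^2)$, which is false for large $C$. Since $\phi$ is continuous and starts at $0$, we conclude that $|z_0|\le6\rho$. ∎

### B.3 Proof of Lemma 3

Write $\hat z=z_0+\bar n$, where $\bar n$ is the average of $b$ independent copies of $n(x_0;\xi)$. Put $y^\circ=S(-s\hat z)$. Expanding $x_0=S(z_0)$ and $y^\circ$ shows that the output is exactly $X+V$, where
$$X=x^*-\frac{s}{s+1}J\bar n,\qquad V=\frac{sR(z_0)+R(-s\hat z)+(y-y^\circ)}{s+1}.$$
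Since $x_0\in\mathcal U$, (S1) holds.

**Condition (S2).** We have $|\bar n|\le2\|\bar n\|/\mu$ and $a/\mu^2\le\gamma\le B$. Hence
$$\mathbb E|\bar n|^2\le\frac{4(\sigma^2+aC_1^2r^2)}{\mu^2b}\lesssim ur^2,\qquad\text{and so}\qquad\mathbb E|\hat z|^2\lesssim ur^2 .$$
By the definition of $\omega$, we have $\|R(z_0)\|\lesssim\omega r$ and
$$\mathbb E\|R(-s\hat z)\|\le\omega\big(r+s\,\mathbb E|\hat z|+s\,\mathbb E|\hat z|^2/r\big)\lesssim s\omega ur .$$
It follows that $\mathbb E\|y^\circ-x^*\|\lesssim sr(\sqrt u+\omega u)$.

Apply Lemma 1 conditionally on $\hat z$, with $m=\lfloor\varepsilon b\rfloor$. The factor $\alpha=\sqrt{\gamma/(m+\gamma)}$ satisfies both $\alpha\le1$ and $\alpha\lesssim\sqrt{u\gamma/B}$. Thus
$$\mathbb E\|y-y^\circ\|\le\alpha\big(C_1r+2\,\mathbb E\|y^\circ-x^*\|\big)+\frac{2\sigma}{\mu\sqrt{\varepsilon b}}\lesssim sur\big(\sqrt{\gamma/B}+\omega\big)+r\sqrt u .$$
Summing the three contributions to $V$ gives $\mathbb E\|V\|\lesssim u\,\mathrm{Rem}$.

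**Condition (S3).** Fix a unit vector $v$. Split $W=\langle v,Jn(x_0;\xi)\rangle$ as $W'+W''$, where $W'$ is the centered version of $W\mathbf 1\{W^2\le B\|\Lambda\|\}$. Then $W'^2\le4B\|\Lambda\|$ and $\mathbb EW'^2\le\|\Lambda\|$. Since $B\ge T/(2k)$, we also have $\mathbb EW''^2\le\psi$. The averages of $b$ copies therefore satisfy
$$\mathbb E\bar W'^4\le\frac{(3+4u)\|\Lambda\|^2}{b^2},\qquad\mathbb E\bar W''^2\le\frac\psi b .$$
If $\mathbb P(E)\le\zeta:=q/k$, Hölder's inequality gives
$$\mathbb E\big[|\bar W|\mathbf 1_E\big]\le\zeta^{3/4}(7u)^{1/4}\sqrt{\frac{\|\Lambda\|}{b}}+\sqrt{\frac{\zeta\psi}{b}}\le3u\sqrt{\frac{\zeta\chi}{B}}\lesssim u\sqrt{\frac{q\chi}{T}}.\qquad∎$$

### B.4 Proof of Corollary 2

All limits are taken as $\ell/T\to0$. For $A\ge100/\varepsilon^2$, condition (3) eventually holds. We have $r=O(\sqrt{\ell/T})$, $s\to\infty$ and $sr\to0$. Hence $\omega\to0$ and $\mathrm{Rem}=o(\sqrt{\ell/T})$.

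By $L^2$-continuity we may take $\Lambda=\Lambda_*+o(1)I$. Let $W_*=\langle v,Jn(x^*;\xi)\rangle$. For every $t>0$,
$$W^2\mathbf 1\{|W|>t\}\le4W_*^2\mathbf 1\{|W_*|>t/2\}+4(W-W_*)^2 .$$
Since $|W_*|\le\|Jn(x^*;\xi)\|\in L^2(P)$ and $T/k\to\infty$, it follows that $\psi\to0$.

The choices of $q$ and $k$, together with $\operatorname{Tr}\Lambda\le d\|\Lambda\|$, now give
$$q\chi+\ell^2\operatorname{Tr}\Lambda/q\le2\ell\|\Lambda_*\|/A+o(\ell).$$
Also $\mathsf G_\delta(\Lambda_*)\ge\sqrt{2\varepsilon\ell\|\Lambda_*\|}$. So for $A\ge C^2/\varepsilon^3$, the right side of (4) is at most $(1+10\varepsilon+o(1))\mathsf G_\delta(\Lambda_*)/\sqrt T$. Finally $\ell/T\le c_*/\varepsilon$, so a small enough $c_*$ makes the $o(1)$ term at most $\varepsilon$. ∎

### B.5 Proof of Theorem 2

Run the pilot, store $k$ outputs of $\mathrm{Probe}(B)$, and apply the algorithm of Fact 3. By Lemma 3, $\mathbb E\|V\|\le\beta$ for some $\beta\asymp\mathrm{Rem}$.

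Let $Y'=X+V\mathbf 1\{\|V\|\le2\beta/c_0\}$, so that $\mathbb P(Y\ne Y')\le c_0/2$. When $k/\ell$ is a large enough constant, Chernoff's bound shows that at most $c_0k$ outputs differ from their versions $Y'$, except with probability $e^{-c_0k/6}\le\delta/4$. Furthermore,
$$\|\mathbb EY'-x^*\|\le\beta,\qquad\operatorname{Tr}\operatorname{Cov}Y'\lesssim\frac{\operatorname{Tr}\Lambda}{B}+\beta^2,\qquad\|\operatorname{Cov}Y'\|\lesssim\frac{\|\Lambda\|}{B}+\beta^2 .$$
Fact 3 and $B\asymp T/\ell_0$ give the claim. The total failure probability is at most $\delta/20+\delta/4+\delta/2$. ∎

## C Analysis of the Lower Bound

**Proof of Theorem 3.** Draw $v\sim\mathcal N(0,h^2\Sigma/T)$ and reveal all $T$ samples to the estimator. The posterior of $Jv$ is Gaussian with covariance $\frac{h^2}{1+h^2}\Lambda/T$.

For $Z\sim\mathcal N(0,\Lambda)$ we have $\mathbb P(\|Z\|\ge Q)\ge2\delta$. For the second expression in $Q$, project onto a top eigenvector. For the first, the Gaussian Poincaré inequality gives $\operatorname{Var}\|Z\|\le\|\Lambda\|$, so the median of $\|Z\|$ is at least $\sqrt{\operatorname{Tr}\Lambda}-2\sqrt{\|\Lambda\|}$.

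By Anderson's inequality, a ball has the largest Gaussian measure when it is centered at the mean. Hence
$$\|\hat x-x^*-Jv\|\ge\frac{hQ}{\sqrt{(1+h^2)T}}$$
with probability at least $2\delta$. Gaussian concentration gives $\mathbb P(\|v\|>t)\le\delta$. So for some fixed $v$ with $\|v\|\le t$, the displayed event has probability at least $\delta$. Now use $S(v)=x^*+Jv+R(v)$. ∎

**Uniformity of Corollary 2.** For fixed $h$, these tilts satisfy $|v|=O(r)$, keep $D$ bounded, and leave the law of the noise unchanged. With $\eta,K$ as in (2), the linearization error of the tilted problem is
$$\|R(v+z)-R(v)\|\le\eta(|z|+2|v|)+K(2|z|^2+3|v|^2).$$
Its modulus for the same $J$ is therefore $O(\eta+Ksr)$, and the proof in B.4 applies uniformly in $v$.

## D Analysis of Iterative Clipping

**Lemma 4 (One round).** Let $q,k$ satisfy their lower bounds in (3), and put $\zeta=q/k$. Suppose $Y=X+V$ satisfies
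$$\mathbb EX=\theta,\qquad\mathbb E\|X-\theta\|^2\le\tau^2,\qquad\|\operatorname{Cov}X\|\le\lambda^2,$$
as well as (S2) and (S3) with $u=1$. Run round $i=0$ of Algorithm 2 from a fixed center $c$, with surrogates $Z$ allowed, and call the result $c'$. For $0<t\le\ell$, with probability at least $1-2e^{-\ell}-e^{-t}$,
$$\|c'-\theta\|\le\varepsilon^2\|c-\theta\|+\frac{(1+\varepsilon)\tau+\lambda\sqrt{2t}}{\sqrt k}+\frac{78\,\tau\ell}{\varepsilon\sqrt{qk}}+4\beta .$$
In this lemma $\ell$ may be any positive integer.

### D.1 Proof of Theorem 4

Round $i$ uses block length $b_i=\lfloor\varepsilon^iB\rfloor$. It makes at most $(i+1)(k+64\ell k/q)\le(1+\varepsilon)(i+1)k$ calls. The total number of samples is thus at most
$$(1+\varepsilon)^2kB\sum_{i\ge0}(i+1)\varepsilon^i=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2kB\le(1+5\varepsilon)kB .$$

Let $u_i=B/b_i$, so that $u_0=1$ and $u_i\le2\varepsilon^{-i}$. Conditionally on the past, apply Lemma 4 to round $i$. There $(\ell,q,k)$ are multiplied by $i+1$, $\tau^2=\operatorname{Tr}\Lambda/b_i$, $\lambda^2=\|\Lambda\|/b_i$, and the defect is $u_i\beta$.

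For $i\ge1$ take $t=(i+1)\ell$. For $i=0$ take $t=\ln\frac1{(1-\varepsilon)\delta}\le(1+2\varepsilon)\ell_0$. The failure probabilities sum to at most $(1-\varepsilon)\delta+3e^{-\ell}\le(1-\varepsilon/2)\delta$. If $\Lambda=0$, take $t=\ell$ in round $0$ instead. The sum is then at most $4e^{-\ell}\le\varepsilon\delta/2$.

Now unroll the recursion. The initial error is multiplied by at most $B^{-2}$, and the error added in round $i$ by $\varepsilon^{2i}$. The second term of Lemma 4 is at most $(1+\varepsilon)\mathsf G_\delta(\Lambda)/\sqrt{kB}$ in round $0$. In round $i\ge1$ it is at most $\sqrt{u_i/\varepsilon}\;\mathsf G_\delta(\Lambda)/\sqrt{kB}$, because $\ell\le\ell_0/\varepsilon$. The third and fourth terms equal their round-$0$ values times $\sqrt{u_i}$ and $u_i$, respectively. The claim follows from
$$\sum_{i\ge1}\varepsilon^{2i}\sqrt{u_i}\le\tfrac32\varepsilon^{3/2},\qquad\sum_{i\ge1}\varepsilon^{2i}u_i\le\tfrac14 .\qquad∎$$

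### D.2 Proof of Lemma 4

Write $\Delta=\|c-\theta\|$.

**The clipping level.** Define
$$t_0=\inf\{y\ge0:\mathbb P(Z>y)\le\zeta\},\qquad t_1=2\Delta+\frac{26\tau}{\sqrt\zeta}+\frac{320\beta}{\zeta}.$$
Then $\mathbb P(Z>t_0)\le\zeta\le\mathbb P(Z\ge t_0)$. The inequalities of Chebyshev and Markov give $\mathbb P(Z>t_1)\le\zeta/169+\zeta/160\le\zeta/80$.

A group has between $3/\zeta$ and $4/\zeta$ members. Its maximum is therefore below $t_0$ with probability at most $e^{-3}\le1/20$, and above $t_1$ with probability at most $1/20$. By Hoeffding's inequality, each of these events occurs in at least a quarter of the $16\ell$ groups with probability at most $e^{-32\ell/25}$. So $t_0\le\Gamma\le t_1$ except with probability $2e^{-\ell}$. Condition on such a $\Gamma$.

**Bias control.** Let $w=\min\{1,\Gamma/Z\}$, with $w=1$ if $Z=0$, and let $U=w(Y-c)$. Then $\|U\|\le\Gamma$ and $0\le1-w\le\mathbf 1\{Z>\Gamma\}$. The event $\{Z>\Gamma\}$ has probability at most $\zeta$. Since $\mathbb EX=\theta$,
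$$c+\mathbb EU-\theta=(1-\mathbb Ew)(c-\theta)-\mathbb E[(1-w)(X-\theta)]+\mathbb E[wV].$$
By (S2) and (S3), this vector has norm at most $\zeta\Delta+2\beta$.

**Variance control.** We have
$$\|U\|\le\|X-\theta\|+\Delta+\min\{\Gamma,\|V\|\}.$$
For a unit vector $v$, the same bound holds for $|\langle v,U\rangle|$ with $|\langle v,X-\theta\rangle|$ as the first term. Also $\mathbb E\min\{\Gamma,\|V\|\}^2\le\Gamma\beta$. Therefore
$$(\mathbb E\|U\|^2)^{1/2}\le\tau+\Delta+\sqrt{\Gamma\beta},\qquad\|\operatorname{Cov}U\|^{1/2}\le\lambda+\Delta+\sqrt{\Gamma\beta}.$$
Apply Fact 1 with $\mathbb EN\le(k\,\mathbb E\|U\|^2)^{1/2}$. Except with probability $e^{-t}$,
$$\|c'-c-\mathbb EU\|\le\frac{(1+\varepsilon)\tau+\lambda\sqrt{2t}}{\sqrt k}+3\big(\Delta+\sqrt{\Gamma\beta}\big)\sqrt{\frac\ell k}+\Big(\frac2\varepsilon+\frac23\Big)\frac{\Gamma\ell}{k}.$$

Since $3\sqrt{\Gamma\beta\ell/k}\le\beta+\frac94\Gamma\ell/k$, the terms involving $\Gamma$ sum to at most
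$$\beta+\frac{3t_1\ell}{\varepsilon k}=\beta+\frac{6\ell\Delta}{\varepsilon k}+\frac{78\,\tau\ell}{\varepsilon\sqrt{qk}}+\frac{960\,\ell\beta}{\varepsilon q}.$$
The lower bounds on $q$ and $k$ give $960\ell/(\varepsilon q)\le1$ and $\zeta+3\sqrt{\ell/k}+6\ell/(\varepsilon k)\le\varepsilon^2$. Adding the bias completes the proof. ∎

## E Application to Linear Regression: Proof of Corollary 3

For every $v$, Cauchy–Schwarz and the fourth-moment assumption give
$$v^\top\Sigma(\theta)v\le\mathbb E\big[\langle x,v\rangle^2(\langle x,\theta-\theta^*\rangle-\epsilon)^2\big]\le\big(\sigma_y^2+C_4L\|\theta-\theta^*\|^2\big)\,v^\top Hv .$$
This verifies Assumption 2. With $J=H^{-1}$ we have $\omega=0$ and $\mathrm{Rem}\le2r\sqrt{\gamma k/T}$. We may take
$$\Lambda=(\sigma_y^2+C_4LC^2r^2)H^{-1}.$$

**(a)** Apply (4) with $\chi\le2\|\Lambda\|$. The $r^2$ part of $\Lambda$ contributes $\lesssim r\sqrt{C_4Lk\operatorname{Tr}(H^{-1})/T}$. This is at most $r\sqrt{\gamma k/T}$, because $\operatorname{Tr}H^{-1}\le\operatorname{Tr}H/\mu^2$.

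**(b)** In the second stage, measure distances in the norm $\|H^{1/2}\cdot\|$. For each $v=Y-c$, estimate $v^\top Hv$ by an approximate median of $O(\ln(T/\delta))$ averages of $\langle x,v\rangle^2$. Each average uses $\lceil36C_4\rceil$ fresh covariates.

By Chebyshev's inequality, an average has relative error above $1/2$ with probability at most $1/9$. By Hoeffding's inequality, the approximate median does so with probability at most $\delta/T$. Otherwise, the square root of twice the estimate is a valid surrogate $Z$ for $\|H^{1/2}v\|$.

There are $O(k\ln^2T)$ evaluations, and no more than $T$. For the analysis, replace every failed surrogate by the exact norm. This changes the run with probability at most $\delta$.

Given the weights, the update of $c$ commutes with $H^{1/2}$, so Theorem 4 applies to the sampler $H^{1/2}Y$. Its covariance is $\Lambda'=(\sigma_y^2+C_4LC^2r^2)I$. Its defect is $\lesssim\sqrt L\,\mathrm{Rem}+\sqrt{q\|\Lambda'\|/T}$, where (S3) follows from Cauchy–Schwarz. Its initial error is at most $\sqrt L\,C_1r$. The $r^2$ part of $\Lambda'$ contributes $\lesssim r\sqrt{C_4Ldk/T}\le r\sqrt{L\gamma k/T}$, since $C_4d\le\gamma$. Substituting $q\asymp\ell\sqrt d$ and using (5) gives the claim. ∎
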